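# The Catapult of Deep ReLU Networks on High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the learning rate of a wide network exceeds the stability threshold of its Neural Tangent Kernel (NTK), the loss is observed to rise sharply and then fall, while the kernel shrinks. This *catapult* was reported for deep ReLU networks, but the available proofs concern shallow networks and simplified models. We prove that it occurs in ReLU networks of every fixed depth, with all layers trained, on every normalized data set of large effective rank. The window of learning rates is independent of the width and of the number of samples, which may be exponentially large in the width. Just above the threshold, the loss follows a $\operatorname{sech}^2$ pulse of height proportional to the width, and the top eigenvalue of the NTK is reflected across the threshold. The proof shows that averaging over the data turns the ReLU network into a smooth one, at the level of Jacobians and well outside the lazy regime.

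## 1 Introduction

Much of the theory of wide neural networks rests on the Neural Tangent Kernel (**NTK**) [11]. Let $\lambda$ be its top eigenvalue. For learning rates $\eta<2/\lambda$, Gradient Descent (**GD**) on a sufficiently wide network follows the linearization of the network, and the kernel barely moves [12]. For $\eta>2/\lambda$ the linearized model diverges.

Lewkowycz et al. [13] found that the network itself often does not. Its loss grows for about $\ln m$ steps, where $m$ is the width. The top eigenvalue then drops below $2/\eta$, and the loss comes down. They explained this effect for linear networks with one hidden layer and observed it in deep networks with Rectified Linear Unit (**ReLU**) activation. Zhu et al. [22] proved it for a quadratic approximation of a shallow network and noted that general nonlinear networks remain open.

In this paper we prove that deep ReLU networks catapult. We assume that the inputs have unit norm and that the effective rank $D$ of their second moment matrix is large. For $\eta=(2+\delta)/\lambda$, with $\delta$ a small constant, we show that the loss $R_S$ and the top eigenvalue $\Lambda$ of the NTK obey
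$$
R_S(\theta_t)\approx\frac{\lambda^3}{16\kappa}\,\delta^2m\,\operatorname{sech}^2\big(\delta(t-t_*)\big),\qquad
\eta\Lambda(\theta_t)\approx2-\delta\tanh\big(\delta(t-t_*)\big),
$$
where $t_*\approx(\ln m)/(2\delta)$. The constants $\lambda$ and $\kappa$ depend only on the depth (Theorem 4.5).

Three features of the result should be noted.

- It concerns the actual network. The parameters move a distance of order $\sqrt m$, and the kernel changes by an amount that does not vanish with the width.
- It needs no separation of the inputs and no lower bound on the least eigenvalue of the NTK. The number of samples may far exceed the number of parameters.
- After the spike, the loss is $O(1+m\ln D/D)$ for a period much longer than the spike. We do not claim that it tends to zero, since our assumptions allow data that cannot be interpolated.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 explains the method, and Section 6 lists open questions. The proofs are in the Appendix.

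## 2 Related Works

The closest results concern shallow models. Zhu et al. [22] treat the second-order Taylor model of a two-layer ReLU network, trained on one sample or on one-dimensional inputs. Meltzer, Chen and Liu [15] give sufficient conditions for a catapult in quadratic models and two-layer homogeneous networks. Their ReLU bounds are for one-dimensional inputs. Recent papers analyze stochastic gradient descent on a shallow model [7], deep scalar chains [9], and a minimal ReLU classifier [16]. For wide deep ReLU networks we know only of experimental evidence [13, 23].

A related line of work studies the edge of stability [3]. Damian, Nichani and Lee [4] showed that an oscillation along the top eigenvector drives the parameters down the gradient of the sharpness, and they reduced the dynamics to a planar system. Our planar system is of that type, without progressive sharpening. Their reduction assumes bounds on higher derivatives of the loss, which a ReLU network does not have.

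The motion of the NTK at finite width is described by a hierarchy of higher-order kernels [6, 10]. The third-order kernel is smaller than its natural scale because the output weights are symmetric. This was used in [6, 10], and by Li, Luo and Yip [14] for residual networks. We need the same cancellation for a smooth surrogate of the ReLU network.

The surrogate propagates means and variances, as in fast dropout [19]. Its justification uses the fact that typical projections of a concentrated random vector are nearly Gaussian [5, 17, 18]. We analyze it at initialization with Tensor Programs [8, 20]. The truncation in our stability estimate is in the spirit of Yudovich [21].

## 3 Preliminaries

### 3.1 Notations

There are $n$ samples, indexed by $\alpha$, and $m$ neurons per layer. On $\mathbb R^m$ we use $\langle V,V'\rangle_m=\frac1m\sum_iV_iV_i'$, its norm $\|\cdot\|_m$, and $\|V\|_{m,4}=(\frac1m\sum_iV_i^4)^{1/4}$. We define $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ on $\mathbb R^n$ in the same way. The all-ones vector is $\mathbf 1$, and $\odot$ is the coordinatewise product.

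Parameters carry the Euclidean norm $\|\cdot\|$. Adjoints and operator norms of maps into $\mathbb R^n$ refer to $\|\cdot\|_n$. We write $\mathbf 1\otimes G$ for the map $e\mapsto\langle G,e\rangle\mathbf 1$.

The constants $C$, $c$ and those in $O(\cdot)$ depend only on the depth, and on the parameters $M,\gamma$ where these occur. Put $N=\min(m,D)$, with $D$ defined in (4.1). An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$, uniformly over all data satisfying Assumption 4.1.

### 3.2 Problem Setup

Fix $L\ge2$ and let $\sigma(s)=\max(s,0)$. For $x\in\mathbb R^d$ define
$$
h^{[1]}=W^{[1]}x,\qquad x^{[l]}=\sigma(h^{[l]}),\qquad h^{[l+1]}=\frac{W^{[l+1]}x^{[l]}}{\sqrt m},\qquad f(x,\theta)=\frac{a^\top x^{[L]}}{\sqrt m}.
$$
All entries of $\theta=(W^{[1]},\dots,W^{[L]},a)$ are initially independent $\mathcal N(0,1)$ variables. We run
$$
\theta_{t+1}=\theta_t-\eta\nabla R_S(\theta_t),\qquad R_S(\theta)=\frac1{2n}\sum_{\alpha=1}^n\big(f(x_\alpha,\theta)-y_\alpha\big)^2 .
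$$
Gradients are computed by backpropagation, with any fixed convention $\sigma'(0)\in[0,1]$.

### 3.3 Neural Tangent Kernel

Write $u=(\theta-\theta_0)/\sqrt m=(U^{[1]},\dots,U^{[L+1]})$, $A^{[l]}=W_0^{[l]}/\sqrt m$ for $l\ge2$, and $\xi_\alpha=W_0^{[1]}x_\alpha$. Then $a=a_0+\sqrt m\,U^{[L+1]}$, and the rescaled outputs $F_\alpha=f(x_\alpha,\theta)/\sqrt m$ are given by
$$
h_\alpha^{[1]}=\xi_\alpha+\sqrt m\,U^{[1]}x_\alpha,\qquad h_\alpha^{[l]}=(A^{[l]}+U^{[l]})x_\alpha^{[l-1]},\qquad F_\alpha(u)=\langle a,x_\alpha^{[L]}\rangle_m .
$$
Let $(J(u)e)_\alpha=\langle\nabla_\theta f(x_\alpha,\theta),e\rangle$. The NTK matrix, normalized by $1/n$, is $JJ^*$. Its top eigenvalue is $\Lambda(\theta)=\|J(u)\|^2$.

With $r_t=F(u_t)-y/\sqrt m$ we have $R_S(\theta_t)=\frac m2\|r_t\|_n^2$ and
$$
\Delta_t:=u_{t+1}-u_t=-\eta J(u_t)^*r_t,\qquad r_{t+1}-r_t=\int_0^1J(u_t+s\Delta_t)\Delta_t\,ds. \tag{3.1}
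$$
The second identity holds because preactivations are piecewise polynomial along a segment. Where one vanishes identically, so does its derivative, and the value of $\sigma'(0)$ is irrelevant.

## 4 Main Results

### 4.1 Input Samples

**Assumption 4.1.** The data satisfy $\|x_\alpha\|_2=1$ for all $\alpha$, $\|y\|_n\le1$, and $n\le e^m$.

The *effective rank* of the inputs is
$$
D=\Big\|\frac1n\sum_\alpha x_\alpha x_\alpha^\top\Big\|_{\rm op}^{-1}. \tag{4.1}
$$
Orthonormal inputs have $D=n$, and whitened inputs have $D=d$. Independent uniform points on the sphere typically have $D$ of order $\min(n,d)$.

### 4.2 The Averaged Network

For $Z\sim\mathcal N(0,1)$ put $\psi(\mu,v)=\mathbb E\,\sigma(\mu+\sqrt vZ)$ and $\chi(\mu,v)=\operatorname{Var}\sigma(\mu+\sqrt vZ)$. These functions act coordinatewise on vectors $\mu$.

**Definition 4.2.** The *averaged network* starts from $\mu^{[1]}=0\in\mathbb R^m$ and $v^{[1]}=1$, and sets
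$$
\bar x^{[l]}=\psi(\mu^{[l]},v^{[l]}),\qquad v^{[l+1]}=\langle\mathbf 1,\chi(\mu^{[l]},v^{[l]})\rangle_m,\qquad \mu^{[l+1]}=(A^{[l+1]}+U^{[l+1]})\bar x^{[l]} .
$$
Its output is $\bar F(u)=\langle a,\bar x^{[L]}\rangle_m$. We write $g=\nabla\bar F(0)$, $H=\nabla^2\bar F(0)$ and $k=Hg$.

The averaged network is smooth and does not involve the data.

**Proposition 4.3.** There are $\lambda,\kappa>0$, depending only on $L$, such that in probability as $m\to\infty$,
$$
\|g\|^2\to\lambda,\qquad\langle g,k\rangle\to0,\qquad\|k\|^2\to\kappa .
$$
Moreover, $\|Hk\|\le C$ w.h.p.

### 4.3 The Catapult of Gradient Descent

Our first theorem expands the Jacobian of the ReLU network, although this Jacobian is discontinuous.

**Theorem 4.4.** For every $M\ge1$ there are $C,\delta_0>0$ with the following property. For each $\delta_1\in(0,\delta_0)$, w.h.p.,
$$
\big\|J(u)-\mathbf 1\otimes(g+Hw)\big\|\le C\sqrt{\ln(1/\delta)}\,\big(\|u-w\|+\delta^2\big) \tag{4.2}
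$$
for all $\delta\in[\delta_1,\delta_0]$, all $\|u\|\le1$, and all $w=s_1g+s_2k$ with $|s_1|,|s_2|\le M\delta$.

Taking $u=w=0$ and $\delta$ small shows that $\Lambda(\theta_0)\to\lambda$ in probability. Hence $2/\lambda$ is the stability threshold of the linearized network. Our main theorem describes GD above it.

**Theorem 4.5.** Fix $L\ge2$ and $\gamma\in(0,\frac12)$. There are $C,\delta_0>0$, depending only on $L$ and $\gamma$, with the following property. For each $\delta_1\in(0,\delta_0)$, w.h.p., for every $\delta\in[\delta_1,\delta_0]$, GD with $\eta=(2+\delta)/\lambda$ admits an integer $t_*$ such that:

**(a)** $\big|2\delta t_*/\ln m-1\big|\le C\delta^{1-\gamma}$.

**(b)** For $0\le t\le t_*+N^{1/3}$,
$$
\Big|R_S(\theta_t)-\frac{\lambda^3}{16\kappa}\,\delta^2m\,\operatorname{sech}^2\big(\delta(t-t_*)\big)\Big|\le C\delta^{3-\gamma}m,
$$
$$
\big|\eta\Lambda(\theta_t)-2+\delta\tanh\big(\delta(t-t_*)\big)\big|\le C\delta^{2-\gamma}.
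$$

**(c)** For $t_*+C\delta^{-1}\ln N\le t\le t_*+N^{1/3}$,
$$
R_S(\theta_t)\le C\Big(1+\frac{m\ln D}D\Big),\qquad
\Big\|\frac{\theta_t-\theta_0}{\sqrt m}+\frac{\lambda\delta}{2\kappa}\,k\Big\|\le C\delta^{2-\gamma}.
$$

Thus $\eta\Lambda$ moves from about $2+\delta$ to about $2-\delta$. The loss falls to a vanishing fraction of its peak, and back to $O(1)$ when $D\ge m\ln m$. No relation between $m$ and $D$ is required. In particular, for a fixed data set of large effective rank, the same interval of learning rates works at all large widths.

**Remark 4.6.** Let $\Theta(s)$ be the infinite-width NTK [1] of two unit inputs with inner product $s$. For $n$ orthonormal inputs, $\Lambda(\theta_0)\to\Theta(0)+(\Theta(1)-\Theta(0))/n$ as $m\to\infty$. Therefore $\lambda=\Theta(0)$.

For $L=2$, put $c_1=1/(2\pi)$ and evaluate $\psi$ at $\mu\sim\mathcal N(0,c_1)$ and $v=\frac12-c_1$. With an independent $Z\sim\mathcal N(0,1)$, Definition 4.2 gives
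$$
\lambda=\mathbb E\big[\psi^2+c_1\psi_\mu^2\big],\qquad
\kappa=\mathbb E\big[c_1^2\psi_\mu^4+c_1\psi_\mu^2(\psi+c_1Z^2\psi_{\mu\mu})^2\big].
$$
Here $\psi_{\mu\mu}$ is the density of a preactivation at the kink. Switching gates therefore affect the height of the spike at leading order.

We close this section with a comparison. For a quadratic model of a shallow network with $n=1$ or $d=1$, Zhu et al. [22] show that the loss reaches $\Omega(\delta^2m/\ln m)$ and returns to $O(1)$. Theorem 4.5 treats the network itself, at any depth and with up to exponentially many samples. It also identifies the height, shape and timing of the spike. On the other hand, the shallow results in [15, 22] cover learning rates up to $4/\lambda$ in their simplest settings, whereas $\delta_0$ is a small constant.

## 5 Technique Overview

A displacement $\|u\|\approx\delta$ typically switches a fraction $\delta$ of the gates. This changes the gradient of a single output by about $\sqrt\delta$. The catapult, however, is decided by changes of size $\delta$ in the kernel. Estimates made one sample at a time are therefore too weak.

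### 5.1 Smoothing by the Data

Each $\xi_\alpha$ is a standard Gaussian vector in $\mathbb R^m$. Averages over $\alpha$ concentrate at exponential rate $mD$. The parameter ball has dimension about $Lm^2$, but its metric entropy in operator norm is only of order $m$. So for large $D$, sample averages are Gaussian expectations, uniformly over the ball.

Under a Gaussian input, most hidden preactivations are nearly Gaussian. Together these facts give $F_\alpha(u)\approx\bar F(u)$.

### 5.2 From Values to Jacobians

Closeness of values implies closeness of derivatives when the Taylor remainders are small. For ReLU, these remainders are controlled by the large coordinates of the backpropagated vectors.

We detect those coordinates by injecting a sparse vector into one layer, chosen separately for each sample. Sparse vectors have little entropy, so the approximation of values survives the injection. A downward induction over the layers then bounds the large coordinates by those of the averaged network.

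### 5.3 Sketch of Proof

Appendix A proves (4.2) for the averaged network. Appendix B transfers it to the ReLU network.

Appendix C studies the mean residual $z_t$. Let $X_t$ be a suitable multiple of $|z_t|$, and let $\omega_t\approx\eta\Lambda(\theta_t)-2$. Since $\langle g,k\rangle\to0$, the expansion (4.2) yields
$$
\omega_{t+1}+\mathrm iX_{t+1}\approx(1+\mathrm iX_t)(\omega_t+\mathrm iX_t).
$$
This point travels along a half circle from $\delta$ to $-\delta$, so $\sum_tX_t\approx\pi$. Errors are amplified by at most $\exp(C\sqrt{\ln(1/\delta)})$, however long the initial growth lasts.

## 6 Discussion

We have shown that deep ReLU networks catapult on data of large effective rank. Near the threshold, the spike is determined to leading order by the depth, the width and the learning rate. Several questions are not settled here.

- Our control ends $N^{1/3}$ steps after the peak. Whether GD goes on to zero loss on data that can be interpolated remains open.
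- We do not locate the upper end of the catapult phase, and we do not quantify how large $N$ must be in terms of $\delta_1$.
- Data with a few dominant directions should lead to an averaged network with a low-dimensional input.
- Several outputs make the top eigenvalue degenerate, and minibatches add noise to the initial growth. Both need further arguments.

## Appendix A. Estimates on the Averaged Network

### A.1 A priori bounds

We work throughout on the event
$$
\|A^{[l]}\|_{\rm op}\le3\quad(2\le l\le L),\qquad\|a_0\|_m\le2,\qquad\max_\alpha\|\xi_\alpha\|_m\le3 .
$$
It holds w.h.p. The last condition fails with probability at most $ne^{-2m}$.

An *injection at layer $l$* adds a vector $T$ to $x_\alpha^{[l]}$, or to $\bar x^{[l]}$, before the remaining layers are computed. The resulting outputs are denoted $F_\alpha(u,T)$ and $\bar F(u,T)$. We always have $\|u\|\le2$ and $\|T\|_m\le1$.

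Since $0<\psi\le|\mu|+\sqrt v$ and $0<\chi\le v$, all forward vectors of both networks have $\|\cdot\|_m\le C$, and $v^{[l]}\le1$. At least three quarters of the coordinates of $\mu^{[l]}$ are therefore bounded by $2C$. By induction, $v^{[l]}\ge c_0>0$. Without injection, also $\|\bar x^{[l]}\|_m\ge c$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. We have
$$
\psi_\mu=\Phi(\mu/\sqrt v),\qquad\psi_v=\frac{\varphi(\mu/\sqrt v)}{2\sqrt v},\qquad\chi(\mu,v)=v\,\chi(\mu/\sqrt v,1).
$$
The function $\chi_\mu(s,1)=2\psi(s,1)(1-\Phi(s))$ is Schwartz. Hence all derivatives of $\psi$ and $\chi$ of positive order are bounded when $v$ stays in a compact subset of $(0,\infty)$. After a smooth cutoff in $v$ outside a neighborhood of $[c_0,1]$, we may assume this on all of $\mathbb R^2$. In particular, the forward quantities of both networks are $C$-Lipschitz in $(u,T)$.

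The backward pass of the averaged network starts from $\bar p^{[L]}=a$ and $\zeta^{[L+1]}=0$. With the derivatives of $\psi,\chi$ evaluated at $(\mu^{[l]},v^{[l]})$, it reads
$$
\begin{aligned}
\bar b^{[l]}&=\bar p^{[l]}\odot\psi_\mu+\zeta^{[l+1]}\chi_\mu,\\
\zeta^{[l]}&=\langle\bar p^{[l]},\psi_v\rangle_m+\zeta^{[l+1]}\langle\mathbf 1,\chi_v\rangle_m,\\
\bar p^{[l-1]}&=(A^{[l]}+U^{[l]})^\top\bar b^{[l]} .
\end{aligned}\tag{A.1}
$$
The gradient is
$$
\nabla_{U^{[1]}}\bar F=0,\qquad\nabla_{U^{[l]}}\bar F=\frac{\bar b^{[l]}(\bar x^{[l-1]})^\top}m\quad(2\le l\le L),\qquad\nabla_{U^{[L+1]}}\bar F=\frac{\bar x^{[L]}}{\sqrt m}. \tag{A.2}
$$
The quantities in (A.1) are linear in $a$ and have norm at most $C\|a\|_m$. For $K\ge1$ define the *tail*
$$
\mathcal T_K(u)=\max_l\big\|(|\bar p^{[l]}(u)|-K)_+\big\|_m .
$$

### A.2 Estimates at initialization

We use the Master Theorem of Tensor Programs in the following form.

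**Theorem A.1** ([8, 20]). Consider a fixed finite sequence of vectors and scalars, generated from $a_0$ by these operations:

1. multiplying an earlier vector by some $A^{[l]}$ or its transpose;
2. applying coordinatewise, to earlier vectors and scalars, a smooth function whose derivatives of all orders are polynomially bounded;
3. averaging the coordinates of an earlier vector.

Then every scalar in the sequence converges almost surely to a finite deterministic limit as $m\to\infty$.

**Proof of Proposition 4.3.** Call the quantities in Definition 4.2 and (A.1), including the vectors $\psi_\mu,\psi_v,\chi_\mu,\chi_v$, the *nodes*. At $u=0$ they form a sequence as in Theorem A.1.

So do their derivatives in direction $g$. Indeed, by (A.2) a matrix block of $g$ acts as $V\mapsto\bar b^{[l]}\langle\bar x^{[l-1]},V\rangle_m$, and its transpose acts similarly. Differentiating (A.2) shows that each matrix block of $k$ is a sum of two such maps. Thus the derivatives in direction $k$ also form such a sequence.

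Consequently $\|g\|^2$, $\langle g,k\rangle$, $\|k\|^2$ and $\|Hk\|^2$ have finite deterministic limits. Moreover, w.h.p. every node $V$ satisfies
$$
\|\partial_gV(0)\|_{m,4}+\|\partial_kV(0)\|_{m,4}\le C, \tag{A.3}
$$
with absolute values for scalar nodes.

Let $P$ change the sign of the last parameter block. Replacing $a_0$ by $-a_0$ replaces $\bar F(u)$ by $-\bar F(Pu)$. This sends $g$ to $-Pg$ and $H$ to $-PHP$, so it changes the sign of $\langle g,Hg\rangle$. The law of $\langle g,k\rangle$ is thus symmetric, and its deterministic limit is zero.

The bound $\|g\|\ge\|\bar x^{[L]}\|_m\ge c$ gives $\lambda>0$. For $\kappa$, let $e=(0,\dots,0,a_0/\sqrt m)$, so that $\|e\|\le2$. Since $\bar F$ is linear in $a$,
$$
\langle k,e\rangle=\sum_{l=2}^L\|\nabla_{U^{[l]}}\bar F(0)\|^2\ge\|a_0\odot\psi_\mu(\mu^{[L]},v^{[L]})\|_m^2\,\|\bar x^{[L-1]}\|_m^2 .
$$
Three quarters of the coordinates have $\psi_\mu\ge c$, and w.h.p. half of them have $|a_{0,i}|\ge\frac12$. So the right side is at least $c$, and $\kappa>0$. ∎

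We also need a tail bound. Conditionally on the hidden weights, $\bar p^{[l]}(0)$ is the image of $a_0$ under a matrix of norm at most $C$. Its coordinates are therefore centered Gaussians of bounded variance. By Theorem A.1 and Fatou's lemma, for each fixed $j$, w.h.p.
$$
\frac1m\sum_i\bar p_i^{[l]}(0)^{2j}\le(C_1j)^j .
$$
Set $j=\lceil5\ln(1/\delta)\rceil$ and $R=R(\delta)=3\sqrt{C_1j}$, taking $C_1\ge1$. Since $(|s|-R)_+^4\le R^{4-2j}s^{2j}$, we obtain for small $\delta$
$$
\big\|(|\bar p^{[l]}(0)|-R)_+\big\|_{m,4}\le\delta^2 . \tag{A.4}
$$
Only finitely many $j$ occur for $\delta\in[\delta_1,\delta_0]$. Hence (A.4) holds w.h.p. for all these $\delta$ together.

### A.3 Estimates away from initialization

**Proposition A.2.** W.h.p., for all $\delta,u,w$ as in Theorem 4.4, with $\ell=\|u-w\|+\delta^2$,
$$
\|\nabla\bar F(u)-g-Hw\|+\mathcal T_{R+1}(u)\le CR\ell .
$$

*Proof.* For a node or weight $V$ write $V_0=V(0)$, $\dot V=\partial_wV(0)$ and $V^\sharp=V(u)-V_0-\dot V$. By (A.3), nodes satisfy $\|\dot V\|_{m,4}\le C\delta$. The weights satisfy $\|(A^{[l]}+U^{[l]})^\sharp\|_{\rm op}\le\ell$ and $\|a^\sharp\|_m\le\ell$.

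For any bilinear product,
$$
(VV')^\sharp=V^\sharp V'(u)+\dot V\,(V'(u)-V_0')+V_0V'^\sharp . \tag{A.5}
$$
For matrix-vector, scalar, inner and normalized outer products, this has norm at most $C(\|V^\sharp\|+\|V'^\sharp\|+\delta^2)$.

If $\beta(\mu,v)$ has bounded first and second derivatives, comparison with its value at $(\mu_0+\dot\mu,v_0+\dot v)$ gives
$$
\|\beta^\sharp\|_m\le C\big(\|\mu^\sharp\|_m+|v^\sharp|+\|\dot\mu\|_{m,4}^2+\dot v^2\big).
$$
By induction over the layers, $V^\sharp=O(\ell)$ for all forward nodes, including $\psi_\mu,\psi_v,\chi_\mu,\chi_v$.

The only remaining operation in (A.1) and (A.2) is the coordinatewise product of $p=\bar p^{[l]}$ with the bounded vector $\beta=\psi_\mu$. Coordinatewise,
$$
\begin{aligned}
|p^\sharp\beta(u)|&\le C|p^\sharp|,\\
|\dot p\,(\beta(u)-\beta_0)|&\le|\dot p||\dot\beta|+|\beta^\sharp|+C\dot p^2,\\
|p_0\beta^\sharp|&\le R|\beta^\sharp|+(|p_0|-R)_+(C+|\dot\beta|).
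\end{aligned}
$$
The second line follows by separating the cases $|\dot p|\le1$ and $|\dot p|>1$. With (A.3) to (A.5), this gives
$$
\|(p\odot\beta)^\sharp\|_m\le C\|p^\sharp\|_m+CR\ell .
$$
The factor $R$ multiplies only a forward error, so it does not compound. A downward induction yields $V^\sharp=O(R\ell)$ for all backward nodes and for $\nabla\bar F$.

Finally, $(|p(u)|-R-1)_+\le(|p_0|-R)_++\dot p^2+|p^\sharp|$, which bounds the tail. ∎

**Lemma A.3.** Let $\|u\|,\|e\|\le1$, $\tau\in(0,1)$ and $K\ge1$, and let $T$ be an injection at layer $l$. Then
$$
\Big|\frac{\bar F(u+\tau e,\tau T)-\bar F(u)}\tau-\langle\nabla\bar F(u),e\rangle-\langle\bar p^{[l]}(u),T\rangle_m\Big|\le C\big(\mathcal T_K(u)+K\tau\big).
$$

*Proof.* All forward increments are $O(\tau)$. Expand each step of Definition 4.2 to first order in the increments of its arguments. The remainders for $\mu^{[j]}$, $v^{[j]}$ and the output are $O(\tau^2)$.

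The remainder $\varrho^{[j]}$ for $\bar x^{[j]}$ satisfies $|\varrho_i^{[j]}|\le C\min(s_i,s_i^2)$, where $s_i=|\Delta\mu_i^{[j]}|+|\Delta v^{[j]}|$. Hence $\|\varrho^{[j]}\|_m\le C\tau$ and $\langle\mathbf 1,|\varrho^{[j]}|\rangle_m\le C\tau^2$.

Unrolling the linear terms with (A.1), the total remainder is $\sum_j\langle\bar p^{[j]},\varrho^{[j]}\rangle_m+O(\tau^2)$. Now use $|\bar p^{[j]}|\le K+(|\bar p^{[j]}|-K)_+$. ∎

## Appendix B. Comparison with the Averaged Network

### B.1 Two concentration lemmas

We use two standard facts [2]. If $\Psi$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\Psi\le K^2$ and $\mathbb P(\Psi>\mathbb E\Psi+s)\le e^{-s^2/(2K^2)}$. Below, $\xi\sim\mathcal N(0,I_m)$ is independent of the network, and $\mathcal W_2$ is the quadratic Wasserstein distance.

**Lemma B.1.** Let $\mathcal O$ be a finite family of functions on $\mathbb R^m$, each $K$-Lipschitz for $\|\cdot\|_m$. Put $\Psi=\max_{O\in\mathcal O}|O-\mathbb E\,O(\xi)|$. With probability at least $1-\exp(-mDs^2/(2K^2))$,
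$$
\big\|(\Psi(\xi_\alpha))_\alpha\big\|_n\le CK\sqrt{(1+\ln|\mathcal O|)/m}+s .
$$

*Proof.* Each $\xi_\alpha$ is standard Gaussian. Concentration and a union bound give $\mathbb E\Psi(\xi_\alpha)^2\le CK^2(1+\ln|\mathcal O|)/m$, which bounds the mean of the left side. For every matrix $W$, (4.1) implies
$$
\frac1n\sum_\alpha\|Wx_\alpha\|_m^2\le\frac{\|W\|_F^2}{mD}. \tag{B.1}
$$
So the left side is a $K/\sqrt{mD}$-Lipschitz function of $W_0^{[1]}$, and concentration applies. ∎

**Lemma B.2.** Let $X:\mathbb R^m\to\mathbb R^m$ be $K$-Lipschitz with $\mathbb EX(\xi)=0$, and put $v=\mathbb E\|X(\xi)\|_m^2$. Let $A$ have independent $\mathcal N(0,1/m)$ entries, and set
$$
\mathcal D(A)^2=\frac1m\sum_i\mathcal W_2^2\big(\operatorname{Law}_\xi((AX(\xi))_i),\,\mathcal N(0,v)\big).
$$
For every $\epsilon>0$ and $m\ge m_0(K,\epsilon)$, we have $\mathbb P(\mathcal D(A)>\epsilon)\le\exp(-m^2\epsilon^2/(8K^2))$.

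*Proof.* The covariance $\Sigma$ of $X(\xi)$ satisfies $\Sigma\preceq K^2I$. Let $\nu_b$ be the law of $b^\top X(\xi)/\sqrt m$. Then $\mathcal W_2(\nu_b,\nu_{b'})\le K\|b-b'\|_2/\sqrt m$, so $\mathcal D$ is $K/m$-Lipschitz in $\sqrt mA$. It remains to show that $\mathbb E\mathcal D^2\to0$ uniformly in $X$.

Take any sequence of maps $X$, and pass to a subsequence along which $v\to v_\infty$. Since $\operatorname{Var}\|X(\xi)\|_m\le K^2/m$, we have $\|X(\xi)\|_m\to\sqrt{v_\infty}$ in $L^2$.

Let $b$ be standard Gaussian. For a fixed Lipschitz $\phi$, the variable $\int\phi\,d\nu_b$ has variance $O(1/m)$. Its mean is $\mathbb E\phi(\|X(\xi)\|_mZ)$, which tends to $\mathbb E\phi(\sqrt{v_\infty}Z)$. The second moment $b^\top\Sigma b/m$ of $\nu_b$ has mean $v$ and variance at most $2K^4/m$.

Thus $\nu_b\to\mathcal N(0,v_\infty)$ weakly and in second moment, hence in $\mathcal W_2$, in probability. The same moment bounds make the squared distances uniformly integrable. ∎

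### B.2 Values

A vector is *$\nu$-sparse* if it has at most $\nu m$ nonzero coordinates.

**Proposition B.3.** For all $\epsilon,s\in(0,1)$ there is $\nu>0$ such that the following holds w.h.p. For all $\|u\|\le2$, all $l$, and all families $(T_\alpha)$ of $\nu$-sparse injections at layer $l$,
$$
\big\|\big(F_\alpha(u,T_\alpha)-\bar F(u,T_\alpha)\big)_\alpha\big\|_n\le\epsilon,\qquad
\frac1{mn}\#\big\{(i,\alpha):|h_{\alpha,i}^{[l]}(u)|\le s\big\}\le Cs .
$$

*Proof.* Fix $l$ and a small $\epsilon'>0$.

*Step 1: reduction to nets.* Let $\hat h^{[j]},\hat x^{[j]},\hat F$ denote the ReLU network with $h^{[1]}$ replaced by a free argument $\xi$. These are $C$-Lipschitz in $\xi$ for $\|\cdot\|_m$. By (B.1), replacing the true network by the hatted one at $\xi_\alpha$ costs $O(D^{-1/2})$ in mean square over $\alpha$.

The averaged network, and the hatted one for $\|\xi\|_m\le3$, do not depend on $U^{[1]}$. They remain $C$-Lipschitz in $(u,T)$ when $U^{[2]},\dots,U^{[L]}$ are measured in operator norm. A matrix of Frobenius norm at most $2$ is within operator distance $\epsilon'$ of one of rank at most $4/\epsilon'^2$. So in this metric the ball $\|u\|\le2$ has a deterministic $C\epsilon'$-net $\mathcal U$ with $\ln|\mathcal U|\le C(\epsilon')m$.

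The $\nu$-sparse injections have an $\epsilon'$-net $\mathcal S\ni0$ with $\ln|\mathcal S|\le\nu m\ln(C/(\nu\epsilon'))$. Choose $\nu$ so that this is at most $\epsilon'^2m$. It suffices to treat $(u,T)\in\mathcal U\times\mathcal S$.

*Step 2: Gaussian input.* Define
$$
d_j^2=\frac1m\sum_i\mathcal W_2^2\big(\operatorname{Law}_\xi(\hat h_i^{[j]}),\,\mathcal N(\mu_i^{[j]},v^{[j]})\big),\qquad d_1=0 .
$$
Let $X=\hat x^{[j]}-\mathbb E_\xi\hat x^{[j]}$. The map $\sigma$ is 1-Lipschitz, and the mean and standard deviation are 1-Lipschitz for $\mathcal W_2$. Hence
$$
\|\mathbb E_\xi\hat x^{[j]}-\bar x^{[j]}\|_m\le d_j,\qquad\Big|(\mathbb E_\xi\|X\|_m^2)^{1/2}-\sqrt{v^{[j+1]}}\Big|\le d_j .
$$
Decompose
$$
\hat h^{[j+1]}=(A^{[j+1]}+U^{[j+1]})\,\mathbb E_\xi\hat x^{[j]}+A^{[j+1]}X+U^{[j+1]}X .
$$
The covariance of $X$ is at most $CI$, so $\mathbb E_\xi\|U^{[j+1]}X\|_m^2\le C/m$. Therefore
$$
d_{j+1}\le Cd_j+\mathcal D(A^{[j+1]})+C/\sqrt m .
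$$
The map $X$ does not depend on $A^{[j+1]}$, so Lemma B.2 applies conditionally on the lower layers. Its failure probability survives a union bound over $\mathcal U\times\mathcal S$. Thus w.h.p. $d_j\le C\epsilon'$ for all $j$ at all net points. In particular, $|\mathbb E_\xi\hat F-\bar F|\le C\epsilon'$ there.

*Step 3: the samples.* Condition on all weights except $W_0^{[1]}$. For each $u\in\mathcal U$, apply Lemma B.1 to $\{\hat F(u,T;\cdot):T\in\mathcal S\}$ with deviation $\epsilon'$. The total failure probability is at most $\exp(C(\epsilon')m-cmD\epsilon'^2)$, which tends to zero.

The maximum over $T$ is taken inside the norm over $\alpha$, so each sample may use its own injection. This proves the first bound, with $C\epsilon'$ in place of $\epsilon$.

For the second bound, repeat the argument with $T=0$ and the observable $\langle\mathbf 1,\phi(\hat h^{[l]})\rangle_m$, where $\phi(h)=(2-|h|/s)_+$. This function dominates $1_{\{|h|\le s\}}$ and is $1/s$-Lipschitz. Its expectation under any Gaussian of variance at least $c_0$ is at most $Cs$. We obtain the bound $Cs+C\epsilon'/s$. Taking $\epsilon'=c\min(\epsilon,s^2)$ completes the proof. ∎

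### B.3 Jacobians

**Proposition B.4.** There is $C$, depending only on $L$, such that for every fixed $K\ge1$ and $\rho\in(0,1)$, w.h.p.,
$$
\|J(u)-\mathbf 1\otimes\nabla\bar F(u)\|\le C\big(\mathcal T_K(u)+\rho\big)\qquad\text{for all }\|u\|\le1 .
$$

*Proof.* The backward vectors of the ReLU network are
$$
p_\alpha^{[L]}=a,\qquad p_\alpha^{[j-1]}=(A^{[j]}+U^{[j]})^\top\big(\sigma'(h_\alpha^{[j]})\odot p_\alpha^{[j]}\big).
$$
They satisfy $\|p_\alpha^{[j]}\|_m\le C_2$. Define their tails by
$$
\mathcal P_j(K')^2=\frac1n\sum_\alpha\big\|(|p_\alpha^{[j]}|-K')_+\big\|_m^2 .
$$

*Step 1: the Taylor remainder.* Let $\|e\|\le1$ and $\tau\in(0,1)$, and let $T_\alpha$ be injections at layer $l$. Passing from $(u,0)$ to $(u+\tau e,\tau T_\alpha)$ changes $h_\alpha^{[j]}$ by a vector $\Delta h$ with $\|\Delta h\|_m\le C\tau$. Put
$$
\varrho_\alpha^{[j]}=\sigma(h+\Delta h)-\sigma(h)-\sigma'(h)\odot\Delta h,\qquad h=h_\alpha^{[j]} .
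$$
Unrolling the forward recursion gives
$$
F_\alpha(u+\tau e,\tau T_\alpha)-F_\alpha(u)=\tau(Je)_\alpha+\tau\langle p_\alpha^{[l]},T_\alpha\rangle_m+\sum_j\langle p_\alpha^{[j]},\varrho_\alpha^{[j]}\rangle_m+O(\tau^2).
$$
If $e=0$, only the terms with $j>l$ occur. For every $s>0$, coordinatewise,
$$
|\varrho|\le|\Delta h|\,1_{\{|h|\le|\Delta h|\}}\le|\Delta h|\,1_{\{|h|\le s\}}+|\Delta h|^2/s .
$$
Apply Proposition B.3 with $s=\sqrt\tau$ and $\epsilon=\rho\tau$, and let $\nu$ be the resulting sparsity. We have $\|\varrho_\alpha^{[j]}\|_m\le C\tau$ for each $\alpha$. By Cauchy–Schwarz, the vector $(\langle\mathbf 1,|\varrho_\alpha^{[j]}|\rangle_m)_\alpha$ has $\|\cdot\|_n\le C\tau^{5/4}$. Hence, for $K'\ge1$,
$$
\big\|(\langle p_\alpha^{[j]},\varrho_\alpha^{[j]}\rangle_m)_\alpha\big\|_n\le C\tau\big(\mathcal P_j(K')+K'\tau^{1/4}\big).
$$
For $\nu$-sparse $T_\alpha$, the difference quotients of the two networks differ by at most $2\rho$ in $\|\cdot\|_n$. Together with Lemma A.3, this yields
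$$
\begin{aligned}
&\Big\|\Big((Je)_\alpha-\langle\nabla\bar F,e\rangle+\langle p_\alpha^{[l]}-\bar p^{[l]},T_\alpha\rangle_m\Big)_\alpha\Big\|_n\\
&\qquad\le C\Big(\sum_j\mathcal P_j(K')+\mathcal T_K(u)+(K+K')\tau^{1/4}+\rho\Big).
\end{aligned}\tag{B.2}
$$
Again, the sum is over $j>l$ when $e=0$.

*Step 2: the tails.* We show by downward induction that there are deterministic $K_l=K_l(K,\rho,L)$ such that, w.h.p.,
$$
\mathcal P_l(K_l)\le C(\mathcal T_K(u)+\rho)\qquad\text{for all }\|u\|\le1 . \tag{B.3}
$$
For $l=L$ take $K_L=K$, since $p_\alpha^{[L]}=\bar p^{[L]}$.

For $l<L$, let $K'=\max_{j>l}K_j$ and choose $\tau$ with $(K+K')\tau^{1/4}\le\rho$. Take $\nu$ from Step 1, and decrease it so that $K\sqrt\nu\le\rho$. Set $K_l=C_2/\sqrt\nu$.

Let $Q_\alpha$ keep the coordinates of $p_\alpha^{[l]}$ that exceed $K_l$ in absolute value, and set the others to zero. By Markov's inequality, $Q_\alpha$ is $\nu$-sparse. Take $T_\alpha=Q_\alpha/\|Q_\alpha\|_m$, or $T_\alpha=0$ if $Q_\alpha=0$. Then
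$$
\langle p_\alpha^{[l]},T_\alpha\rangle_m=\|Q_\alpha\|_m,\qquad|\langle\bar p^{[l]},T_\alpha\rangle_m|\le\mathcal T_K(u)+K\sqrt\nu .
$$
Now (B.2) with $e=0$ proves (B.3) for $l$. The constant grows by a factor depending only on $L$ at each of the $L-1$ steps.

*Step 3.* Apply (B.2) with $T_\alpha=0$, $K'=\max_jK_j$ and $\tau$ small enough. Use (B.3) and take the supremum over $\|e\|\le1$. ∎

**Proof of Theorem 4.4.** Apply Proposition B.4 with $\rho=\delta_1^2$ and each of the finitely many values $K=R(\delta)+1$. Then apply Proposition A.2. ∎

### B.4 Spread of the residuals

Let $\Pi r=r-\langle\mathbf 1,r\rangle_n\mathbf 1$.

**Proposition B.5.** W.h.p., for all $\|u\|\le1$,
$$
\big\|\Pi\big(F(u)-y/\sqrt m\big)\big\|_n\le q_*:=C_3\Big(\frac1{\sqrt m}+\sqrt{\frac{\ln D}D}\Big),
$$
where $C_3\ge1$ depends only on $L$.

*Proof.* Write $\iota=m^{-1/2}+\sqrt{\ln D/D}$. For vectors $\beta^{[l]}$ with $\|\beta^{[l]}\|_m\le4^L$, define
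$$
\tilde x^{[1]}(\xi)=\sigma(\xi),\qquad\tilde x^{[l]}(\xi)=\sigma\big(A^{[l]}\tilde x^{[l-1]}(\xi)+\beta^{[l]}\big),
$$
and put $Y_\alpha^{[l]}=\tilde x^{[l]}(\xi_\alpha)-\mathbb E_\xi\tilde x^{[l]}$.

The pairs $(\beta,b)$ with $\|b\|_m\le1$ have a $D^{-1/2}$-net of size $\exp(Cm\ln D)$. At each net point, apply Lemma B.1 to the single function $\langle b,\tilde x^{[l]}\rangle_m$, with deviation $C\sqrt{\ln D/D}$. A union bound and Lipschitz continuity show that, w.h.p., for all $\beta$, $b$ and $l$,
$$
\big\|(\langle b,Y_\alpha^{[l]}\rangle_m)_\alpha\big\|_n\le C\iota\|b\|_m . \tag{B.4}
$$
Applied to the rows of a matrix $U$, this gives $\frac1n\sum_\alpha\|UY_\alpha^{[l]}\|_m^2\le C\iota^2\|U\|_F^2$.

Given $u$, choose $\beta^{[l]}=U^{[l]}\mathbb E_\xi\tilde x^{[l-1]}$ recursively. These vectors are admissible, because $\mathbb E_\xi\|\tilde x^{[l]}\|_m\le4^{l-1}$ by induction. For $l\ge2$, the true and tilded preactivations at sample $\alpha$ differ by
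$$
(A^{[l]}+U^{[l]})\big(x_\alpha^{[l-1]}-\tilde x^{[l-1]}(\xi_\alpha)\big)+U^{[l]}Y_\alpha^{[l-1]} .
$$
For $l=1$, (B.1) bounds the difference. By induction, all differences are $O(\iota)$ in mean square over $\alpha$. Using (B.4) with $b=a$, we find that $F(u)$ is within $C\iota$ of the constant vector $\langle a,\mathbb E_\xi\tilde x^{[L]}\rangle_m\mathbf 1$. The labels contribute at most $m^{-1/2}$. ∎

## Appendix C. Proof of Theorem 4.5

Put
$$
z_t=\langle\mathbf 1,r_t\rangle_n,\qquad q_t=\Pi r_t,\qquad\varepsilon=\delta^{2-\gamma},\qquad B^2=\frac{2\eta^2\kappa}\lambda .
$$
We take $\delta_0$ small in terms of $L$ and $\gamma$, and then $N$ large. We work on the events of Theorem 4.4 and Proposition B.5. By Proposition 4.3 we may also assume $\|Hk\|\le C$ and
$$
\big|\|g\|^2-\lambda\big|+|\langle g,k\rangle|+\big|\|k\|^2-\kappa\big|\le\delta^2 . \tag{C.1}
$$
Note that $q_*N^{1/3}\to0$.

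### C.1 The first steps

Fix $\rho>0$. We prove the theorem with probability at least $1-\rho-o(1)$, which suffices.

Theorem 4.4, with $w=0$ and an arbitrarily small value of its parameter $\delta$, shows that $J(u)=\mathbf 1\otimes g+o(1)$ in probability. This holds uniformly on any ball of radius $O(m^{-1/2})$. Comparing the last blocks of $J(0)^*\mathbf 1$ and $g$, we get $\|\frac1n\sum_\alpha x_\alpha^{[L]}\|_m\ge c$ w.h.p.

Conditionally on the hidden weights, $\sqrt m\,z_0$ is thus Gaussian with variance at least $c^2$, and $\mathbb E[m\|r_0\|_n^2]\le C$. So there is $M_0=M_0(\rho)$ such that, with probability at least $1-\rho-o(1)$,
$$
|z_0|\ge\frac1{M_0\sqrt m},\qquad\|r_0\|_n\le\frac{M_0}{\sqrt m}.
$$

Choose a fixed $t_0$ with $(1+\delta_1)^{t_0}\ge4M_0^2$. For $t\le t_0$, the norms of $u_t$ and $r_t$ are at most $C(\rho,\delta_1)/\sqrt m$. By (3.1),
$$
z_t=(-1-\delta)^tz_0+o(m^{-1/2}),\qquad q_t=q_0+o(m^{-1/2}).
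$$
Hence, for large $N$,
$$
\|q_{t_0}\|_n\le|z_{t_0}|,\qquad\ln|z_{t_0}|=-\big(\tfrac12+o(1)\big)\ln m,\qquad\max_{t\le t_0}(\|u_t\|+\|r_t\|_n)\le\delta^2 . \tag{C.2}
$$

### C.2 Reduction to a rotation

For $t\ge t_0$ define
$$
S_t=\sum_{j=t_0}^{t-1}z_j^2,\qquad X_t=B|z_t|,\qquad\omega_t=\delta-B^2S_t,\qquad\vartheta_t=\sum_{j=t_0}^{t-1}X_j,
$$
$$
w_t=\frac{z_tg-\eta S_tk}\lambda,\qquad e_t=u_t-w_t,\qquad\ell_t=\|e_t\|+\delta^2 .
$$
Let $t_{\rm e}$ be the first time at which $\vartheta_t\ge1$ and $|z_t|\le q_*$. We prove by induction that, for $t_0\le t\le t_{\rm e}$,
$$
\|e_t\|\le\delta^{2-\gamma/2},\qquad\big|\omega_t+\mathrm iX_t-\delta e^{\mathrm i\vartheta_t}\big|\le10\varepsilon,\qquad\vartheta_t\le4, \tag{C.3}
$$
and that $\|q_t\|_n\le|z_t|$ if $t<t_{\rm e}$.

At $t_0$ these statements follow from (C.2). Suppose they hold up to some $t<t_{\rm e}$, and let $t_0\le j\le t$. Then $X_j,|\omega_j|\le2\delta$. So the points $w_j-s\eta z_jg$, for $0\le s\le1$, are admissible in (4.2), with $M$ depending only on $\lambda$ and $\kappa$.

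*One step.* By (3.1) and (4.2),
$$
\Delta_j=-\eta z_j(g+Hw_j)+O(R\ell_j|z_j|). \tag{C.4}
$$
In particular, $u_j+s\Delta_j$ lies within $C\ell_j$ of $w_j-s\eta z_jg$. Using (4.2) along this segment gives
$$
r_{j+1}-r_j=\big\langle g+Hw_j-\tfrac\eta2z_jk,\ \Delta_j\big\rangle\mathbf 1+O(R\ell_j|z_j|).
$$
Since $\langle g,Hw_j\rangle=\langle k,w_j\rangle$, (C.1) implies
$$
\eta\big\langle g+Hw_j-\tfrac\eta2z_jk,\ g+Hw_j\big\rangle=\eta\lambda-B^2S_j+O(\delta^2)=2+\omega_j+O(\delta^2). \tag{C.5}
$$
The same holds without the term $\frac\eta2z_jk$. Therefore
$$
z_{j+1}=-(1+\omega_j)z_j+O(R\ell_j|z_j|),\qquad\|q_{j+1}-q_j\|_n=O(R\ell_j|z_j|). \tag{C.6}
$$
For small $\delta_0$, both error terms are at most $\varepsilon|z_j|$.

*The parameter error.* We have $Hw_j=(z_jk-\eta S_jHk)/\lambda$. Substituting (C.4) and (C.6) into $e_{j+1}-e_j=\Delta_j-(w_{j+1}-w_j)$ gives
$$
e_{j+1}-e_j=z_jS_j\,\frac{\eta^2Hk-B^2g}\lambda+O(R\ell_j|z_j|).
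$$
The first term alternates in sign. Precisely, $2z_j=z_j-z_{j+1}+O(\delta|z_j|)$, the sequence $S_j$ is increasing and $O(\delta)$, and $\sum_{j=t_0}^t|z_j|\le C$. Summation by parts bounds every partial sum of $z_jS_j$ by $C\delta^2$. Hence, for $t_0\le t'\le t+1$,
$$
\ell_{t'}\le C\delta^2+CR\sum_{j=t_0}^{t'-1}|z_j|\,\ell_j .
$$
The discrete Gronwall inequality gives $\ell_{t+1}\le C\delta^2e^{CR}$. Since $R=O(\sqrt{\ln(1/\delta)})$, this is at most $\delta^{2-\gamma/2}$ for small $\delta_0$.

*The rotation.* Put $Z_j=\omega_j+\mathrm iX_j$. We have $\omega_{j+1}=\omega_j-X_j^2$ and $X_{j+1}=(1+\omega_j+\varepsilon_j)X_j$, with $|\varepsilon_j|\le\varepsilon$. Thus
$$
Z_{j+1}=(1+\mathrm iX_j)Z_j+\mathrm i\varepsilon_jX_j .
$$
Since $|1+\mathrm iX-e^{\mathrm iX}|\le X^2/2$, it follows that $|Z_{j+1}-e^{\mathrm iX_j}Z_j|\le2\varepsilon X_j$.

Also $|Z_{t_0}-\delta|\le\varepsilon$ and $\vartheta_{t+1}\le4.5$. Summing gives $|Z_{t+1}-\delta e^{\mathrm i\vartheta_{t+1}}|\le10\varepsilon$. As $X_{t+1}\ge0$, this forces $\sin\vartheta_{t+1}\ge-10\varepsilon/\delta$, and so $\vartheta_{t+1}\le4$.

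*The other modes.* If $\vartheta_{t+1}<1$, then $\omega_t\ge\delta\cos1-10\varepsilon\ge\delta/2$. By (C.6),
$$
|z_{t+1}|\ge(1+\delta/4)|z_t|\ge(1+\varepsilon)|z_t|\ge\|q_{t+1}\|_n .
$$
If $\vartheta_{t+1}\ge1$ and $t+1<t_{\rm e}$, then $|z_{t+1}|>q_*\ge\|q_{t+1}\|_n$. This completes the induction.

### C.3 Timing

While $\vartheta_t<1$, the quantity $X_t$ grows by a factor of at least $1+\delta/4$ per step. So there is a first time $t_1$ with $\vartheta_{t_1}\ge1$. By (C.3), $X_{t_1}$ is of order $\delta$.

Geometric growth gives $\delta-\omega_t=\sum_{j=t_0}^{t-1}X_j^2\le CX_t^2/\delta$ for $t\le t_1$. Hence $\sum_{t=t_0}^{t_1-1}(\delta-\omega_t)\le C$, and
$$
\ln\frac{X_{t_1}}{X_{t_0}}=\sum_{t=t_0}^{t_1-1}\ln(1+\omega_t+\varepsilon_t)=(t_1-t_0)\big(\delta+O(\varepsilon)\big)+O(1).
$$
By (C.2), the left side is $(\frac12+o(1))\ln m$.

While $1\le\vartheta_t\le2$, we have $X_t\ge\delta/2$. This range is therefore crossed in $O(1/\delta)$ steps, before $t_{\rm e}$. Let $t_*$ be the first time with $\vartheta_t\ge\pi/2$. Part (a) follows for large $m$.

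Once $\vartheta_t\ge2$, we have $\omega_t\le-\delta/3$, so $X_t$ shrinks by a factor $1-\delta/4$ or better per step. Since $q_*\ge N^{-1/2}$,
$$
t_*<t_{\rm e}\le t_*+C\delta^{-1}\ln N .
$$
At time $t_{\rm e}$ we have $X_{t_{\rm e}}\le Bq_*\le\varepsilon$. So (C.3) gives
$$
\vartheta_{t_{\rm e}}=\pi+O(\varepsilon/\delta),\qquad\omega_{t_{\rm e}}=-\delta+O(\varepsilon),\qquad u_{t_{\rm e}}=-\frac{\lambda\delta}{2\kappa}\,k+O(\varepsilon). \tag{C.7}
$$

### C.4 After the spike

We claim that, for $t_{\rm e}\le t\le t_{\rm e}+N^{1/3}$,
$$
|z_t|\le q_*,\qquad\|u_t-u_{t_{\rm e}}\|\le Cq_*(t-t_{\rm e}).
$$
Suppose this holds at time $t$. Then $\|r_t\|_n\le\sqrt2q_*$ and $\|\Delta_t\|\le Cq_*$. For large $N$, the next segment lies within $\delta^2$ of $u_{t_{\rm e}}$. On that segment, (4.2) gives $J=\mathbf 1\otimes(g+Hw_{t_{\rm e}})+O(\varepsilon)$. By (3.1), (C.5) and (C.7),
$$
|z_{t+1}|\le|1+\omega_{t_{\rm e}}|\,|z_t|+C\varepsilon q_*\le(1-\delta+C\varepsilon)q_*\le q_* .
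$$
The claim follows. On this interval $R_S(\theta_t)\le mq_*^2$, and $u_t$ stays within $\delta^2$ of $u_{t_{\rm e}}$. With (C.7), this proves part (c).

### C.5 The profile

By (C.3), $\vartheta_{t+1}=\vartheta_t+\delta\sin\vartheta_t+O(\varepsilon)$ for $t_0\le t<t_{\rm e}$. The sequence $\hat\vartheta_t=2\arctan e^{\delta(t-t_*)}$ satisfies the same recursion with error $O(\delta^2)$. Also $|\vartheta_{t_*}-\hat\vartheta_{t_*}|\le2\delta$.

For $|t-t_*|\le\lceil1/\delta\rceil$, Gronwall's inequality gives $|\vartheta_t-\hat\vartheta_t|\le C\varepsilon/\delta$. This bound extends in both directions:

- At later times, both increasing sequences lie in $[2,4]$. There the map $\vartheta\mapsto\vartheta+\delta\sin\vartheta$ contracts distances by a factor $1-0.4\delta$.
- At earlier times, both lie in $[0,1]$. There the map expands distances by a factor of at least $1+\delta/2$, so the recursion contracts backward in time.

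Consequently, for $t_0\le t\le t_{\rm e}$,
$$
X_t=\delta\operatorname{sech}\big(\delta(t-t_*)\big)+O(\varepsilon),\qquad\omega_t=-\delta\tanh\big(\delta(t-t_*)\big)+O(\varepsilon).
$$
By (4.2) and (C.5), $\eta\Lambda(\theta_t)=2+\omega_t+O(\varepsilon)$. Moreover,
$$
R_S(\theta_t)=\frac m2\Big(\frac{X_t^2}{B^2}+\|q_t\|_n^2\Big),\qquad B^2=\frac{8\kappa}{\lambda^3}\big(1+O(\delta)\big),\qquad\|q_t\|_n\le q_*\le\delta^2 .
$$
This proves part (b) on $[t_0,t_{\rm e}]$.

For $t<t_0$, and for $t_{\rm e}<t\le t_*+N^{1/3}$, we have $\|r_t\|_n\le C\delta^2$. On these two intervals $\eta\Lambda(\theta_t)$ equals $2+\delta+O(\varepsilon)$ and $2-\delta+O(\varepsilon)$, respectively. At $t_0$ and $t_{\rm e}$, the functions $\operatorname{sech}$ and $\tanh$ are already within $O(\varepsilon/\delta)$ of their limits, and they are monotone beyond those times. Hence part (b) holds on the whole stated range. ∎
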